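\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage[appendix=append,bibliography=common]{apxproof}

\theoremstyle{plain}
\newtheoremrep{theorem}{Theorem}[section]
\newtheoremrep{proposition}[theorem]{Proposition}
\newtheoremrep{corollary}[theorem]{Corollary}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\natsinf}{\mathbb{N}_{\infty}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\capped}[1]{{#1}|_{\leq c}}
\newcommand{\inc}{\mathsf{in}}
\newcommand{\agg}{\textsc{Agg}}
\newcommand{\comb}{\textsc{Comb}}
\newcommand{\loss}{\textsc{Loss}}
\newcommand{\net}{\overline{L}}
\newcommand{\prob}{\mathcal{P}}
\newcommand{\hyp}{\mathcal{S}}

\begin{document}

\title{A Simple Proof of Exact Compression for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Graph Neural Networks (GNNs) are costly to train on large graphs. Bollen,
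  Steegmans, Van den Bussche and Vansummeren showed that, for GNNs with at most
  $d$ layers, one node per class of $d$-round color refinement suffices to
  reproduce the training loss exactly. In this paper, we give a simpler proof of
  their theorem, for both bounded and unbounded depth. The original proof
  analyzes color refinement on the compressed graph. We replace that analysis by
  a one-line identity: a GNN layer commutes with every reduction that merges
  only nodes of equal color. The same argument shows that $d-1$ rounds suffice
  outside the training set, and proves the graded version of the theorem.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Graph Neural Networks (GNNs) are a standard tool for machine learning on graphs.
They compute a vector for each node by repeatedly combining its current vector
with those of its neighbors. During training, these vectors can outgrow the
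available memory. One remedy is \emph{compression}: merge nodes, and train on
the smaller graph that results.

Bollen et al.~\cite{bollen} proved that this can be done without any error. They
keep one representative of each class of $d$-round color refinement, and show
that every GNN with at most $d$ layers has the same loss on the compressed
problem as on the original one. Their proof starts from the fact, due to Morris
et al.~\cite{morris} and Xu et al.~\cite{xu}, that refinement colors determine
GNN outputs. Most of the work then goes into showing that refinement colors
survive compression.

Three other lines of work are close. (1)~Velarde et al.~\cite{velarde} compress
the input of a GNN along a graph fibration~\cite{boldivigna}. Fibrations
correspond to equitable partitions~\cite{mfib}, which the $d$-round classes need
not form before refinement has stabilized. (2)~\v{S}ourek et al.~\cite{sourek}
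merge equivalent units in the unrolled computation graph of a network, rather
than nodes of its input. (3)~Fan et al.~\cite{fan} merge input nodes whose
vectors agree at every layer, and recover the outputs by rewriting the layers
with stored scaling factors. The theorem of Bollen et al.\ differs from these in
that an unmodified GNN runs on a graph built from a possibly unstable partition.
Theirs is the only proof of the full theorem that we know of.

We show that the main part of that proof can be avoided. Our contributions are
as follows.

(1.) We prove the theorem from the definitions, without ever running color
refinement on the compressed graph. The key is to allow reduction by an
\emph{arbitrary} map $\rho$ on the nodes. One can then reduce the intermediate
results of a GNN as well as its input, and
\[ L(G/\rho) = L(G)/\rho \]
holds for every layer $L$ as soon as $\rho$ preserves the current colors.
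(Sections~\ref{sec:indist}--\ref{sec:problem}.)

(2.) We read two further results off the proof. Nodes outside the training set
need only $d-1$ rounds of refinement (Section~\ref{sec:problem}), and the graded
version of the theorem, stated without proof in~\cite{bollen}, holds
(Section~\ref{sec:graded}).

Section~\ref{sec:prelims} fixes notation, Section~\ref{sec:comparison} compares
the two proofs, and Section~\ref{sec:conclusion} concludes. The Appendix
contains all proofs in full.

\section{Preliminaries}
\label{sec:prelims}

The setting is that of~\cite{bollen}.

\paragraph{Background.}
Let $\nats = \{0,1,\dots\}$ and $\natsinf = \nats \cup \{\infty\}$. Multisets
are finite and written $\mset{\dots}$. The image
$\varphi(M) = \mset{\varphi(x) \mid x \in M}$ of a multiset $M$ counts
multiplicities: $y$ occurs in it $\sum_{x :\, \varphi(x) = y} M(x)$ times.

\paragraph{Graphs.}
A \emph{graph} $G$ is a finite directed multigraph, possibly with loops, in
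which each node $v$ has a \emph{color} $G(v)$. The multiplicity of the edge from
$u$ to $v$ is $G(u \to v)$. The multiset $\inc_G(v)$ of incoming neighbors
contains each $u$ exactly $G(u \to v)$ times.

\paragraph{Graph Neural Networks.}
A \emph{layer} $L$ consists of a function $\agg$ from multisets of real vectors
to real vectors, and a function $\comb$ from pairs of real vectors to real
vectors. Both are arbitrary, apart from having matching dimensions. We
abbreviate $L[x,M] := \comb(x, \agg(M))$. The graph $L(G)$ has the nodes and
edges of $G$, and the colors
\[ L(G)(v) = L\big[\, G(v),\ \mset{G(u) \mid u \in \inc_G(v)} \,\big]. \]
A \emph{GNN} is a sequence $\net = (L_1,\dots,L_k)$ of layers. Its \emph{run} on
$G$ is the sequence $G_0,\dots,G_k$ with $G_0 = G$ and $G_{i+1} = L_{i+1}(G_i)$.
Its output is $\net(G) = G_k$.

\paragraph{Learning problems.}
A \emph{learning problem} $\prob = (G,T,\loss,\hyp)$ consists of a graph $G$
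with colors in $\reals^p$, a set $T$ of training nodes, a function
$\loss\colon T \times \reals^q \to \reals$, and a \emph{hypothesis space} $\hyp$
of GNNs with input dimension $p$ and output dimension $q$. The \emph{loss} of
$\net \in \hyp$ on $\prob$ is
\[ \sum_{v \in T} \loss\big(v, \net(G)(v)\big). \]

\begin{definition}
  We write $\prob \equiv \prob'$, and call the problems \emph{equivalent}, when
  they have a common hypothesis space and each GNN in it has equal loss on both.
\end{definition}

\section{Methodology}
\label{sec:methodology}

A node that is kept in the compressed graph receives its messages from
representatives of its old neighbors. As long as each representative holds the
same vector as the neighbor it stands for, the messages are unchanged. This is
the familiar principle of sharing equal subexpressions, which also
underlies~\cite{sourek,fan}. Section~\ref{sec:indist} checks the condition in
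the original graph, Section~\ref{sec:reducts} turns the principle into an
identity, and Section~\ref{sec:problem} deduces the theorem.

\subsection{Indistinguishability}
\label{sec:indist}

\begin{definition}
  \label{def:cr}
  \emph{Color refinement} on $G$ computes $\chi_0(v) = G(v)$ and
  \[ \chi_{j+1}(v) = \big(\chi_j(v),\ \mset{\chi_j(u) \mid u \in \inc_G(v)}\big). \]
  Two nodes lie in the same \emph{$j$-class} if $\chi_j$ agrees on them.
\end{definition}

Since $\chi_j$ is the first component of $\chi_{j+1}$, the classes can only
split as $j$ grows. As $G$ is finite, there is a least $s$, the \emph{stable
coloring number}, for which the $s$-classes and the $(s+1)$-classes coincide.
These are by definition the \emph{$\infty$-classes}. All classes below are those
of the input graph $G$.

The next fact is due to Morris et al.~\cite{morris} and Xu et al.~\cite{xu}. We
include the standard argument, for multigraphs and for $d = \infty$ as well.

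\begin{propositionrep}
  \label{prop:constant}
  Let $G_0,\dots,G_k$ be the run of a GNN on $G$, and let
  $k \leq d \in \natsinf$. Then the coloring of each $G_i$ is constant on every
  $d$-class.
\end{propositionrep}
\begin{proof}
  Suppose that $G_i$ is constant on $j$-classes, say
  $G_i(u) = \varphi(\chi_j(u))$ for all $u$. If $\chi_{j+1}(v) = (x,M)$, then
  \begin{equation}
    \label{eq:step}
    G_{i+1}(v) = L_{i+1}[\varphi(x), \varphi(M)],
  \end{equation}
  so $G_{i+1}$ is constant on $(j+1)$-classes. Starting from $i = j = 0$, this
  shows that $G_i$ is constant on $i$-classes, and hence on $d$-classes for
  finite $d \geq i$. For $d = \infty$, start from $i = 0$ and keep $j = s$
  throughout, since the $(s+1)$-classes are the $s$-classes.
\end{proof}

\subsection{Graph reduction}
\label{sec:reducts}

\begin{definition}
  \label{def:reduct}
  Let $\rho$ be any map from the nodes of $G$ to the nodes of $G$. The
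  \emph{reduction} $G/\rho$ has node set $\{\rho(v) \mid v \in G\}$. Each of its
  nodes $r$ keeps the color $G(r)$ and has incoming neighbors
  \[ \inc_{G/\rho}(r) = \mset{\rho(u) \mid u \in \inc_G(r)}. \]
  The map $\rho$ is a \emph{$d$-substitution} if it sends all nodes of each
  $d$-class to one chosen member of that class.
\end{definition}

The edge $r' \to r$ thus has multiplicity $\sum_{u :\, \rho(u) = r'} G(u \to r)$.
For a $d$-substitution the sum ranges over the $d$-class of $r'$, so $G/\rho$ is
exactly the reduction defined in~\cite[Section~3.2]{bollen}.

\begin{propositionrep}
  \label{prop:commute}
  Let $G$ be any graph and $\rho$ a map on its nodes with $G(\rho(u)) = G(u)$
  for all $u$. Then $L(G/\rho) = L(G)/\rho$ for every layer $L$.
\end{propositionrep}
\begin{proof}
  Both graphs have the nodes and edges of $G/\rho$. The colors they give to a
  node $r$ are, respectively, the two sides of
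  \begin{multline*}
    L\big[\, G(r),\ \mset{G(\rho(u)) \mid u \in \inc_G(r)} \,\big] \\
    = L\big[\, G(r),\ \mset{G(u) \mid u \in \inc_G(r)} \,\big],
  \end{multline*}
  which holds by the assumption on $\rho$.
\end{proof}

\begin{example}
  Let $G$ be the path $u \to v \to w$ with all colors equal. Its $1$-classes are
  $\{u\}$ and $\{v,w\}$. If $v$ is kept, then $G/\rho$ is the single edge
  $u \to v$. If $w$ is kept, then $G/\rho$ consists of an isolated node $u$ and
  a loop at $w$. In neither case is $\rho$ a homomorphism to $G/\rho$, let alone
  a fibration. Proposition~\ref{prop:commute} applies to both.
\end{example}

\subsection{Problem compression}
\label{sec:problem}

As in~\cite[Section~3.3]{bollen}, each representative takes over the loss terms
of the training nodes that it represents. For $\prob = (G,T,\loss,\hyp)$, let
$\prob/\rho = (G/\rho,\, T/\rho,\, \loss/\rho,\, \hyp)$, where
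\begin{align*}
  T/\rho &= \{\rho(v) \mid v \in T\}, \\
  (\loss/\rho)(r,y) &= \sum_{v \in T :\, \rho(v) = r} \loss(v,y).
\end{align*}

\begin{theoremrep}[Bollen et al.]
  \label{thm:main}
  Let $d \in \natsinf$, and let $\prob = (G,T,\loss,\hyp)$ be a learning problem
  in which no GNN of $\hyp$ has more than $d$ layers. Every $d$-substitution
  $\rho$ satisfies $\prob \equiv \prob/\rho$.
\end{theoremrep}
\begin{proof}
  Let $G_0,\dots,G_k$ be the run of $\net \in \hyp$ on $G$. By
  Proposition~\ref{prop:constant},
  \begin{equation}
    \label{eq:invariant}
    G_i(\rho(v)) = G_i(v) \qquad \text{for all $v$ and all $i \leq k$.}
  \end{equation}
  Proposition~\ref{prop:commute} therefore gives
  $L_{i+1}(G_i/\rho) = G_{i+1}/\rho$ for $i < k$. This says that
  $G_0/\rho,\dots,G_k/\rho$ is the run of $\net$ on $G/\rho$. The loss of $\net$
  on $\prob/\rho$ is thus
  \[ \sum_{r \in T/\rho}\ \sum_{v \in T :\, \rho(v) = r} \loss\big(v, G_k(r)\big)
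     = \sum_{v \in T} \loss\big(v, G_k(\rho(v))\big), \]
  which by~\eqref{eq:invariant} is its loss on $\prob$.
\end{proof}

This completes the main result; the rest of the section gives by-products. The
output of the last layer is never sent along an edge, so $\rho$ has to preserve
it only on the training set.

\begin{corollaryrep}
  \label{cor:fewer}
  Let $\prob$ be as in Theorem~\ref{thm:main}, with $1 \leq d < \infty$. If
  $\rho$ maps every node into its own $(d-1)$-class, and every training node
  into its own $d$-class, then $\prob \equiv \prob/\rho$.
\end{corollaryrep}
\begin{proof}
  The proof of Theorem~\ref{thm:main} uses only two facts about $\rho$: the
  equality in~\eqref{eq:invariant} for $i < k$ and all $v$, and the same
  equality for $i = k$ and $v \in T$. The first follows from
  Proposition~\ref{prop:constant} for $(L_1,\dots,L_{k-1})$ and $d-1$, and the
  second from that proposition for $\net$ and $d$.
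\end{proof}

\begin{example}
  Let $G$ have equally colored nodes $0,\dots,n$ and an edge $i \to j$ whenever
  $i < j$. Take $T = \{n\}$ and $d = 1$. All in-degrees differ, so the only
  $1$-substitution is the identity. Corollary~\ref{cor:fewer} permits the
  constant map to $n$, which leaves one node with a loop of multiplicity $n$.
\end{example}

\subsection{Graded color refinement}
\label{sec:graded}

Fix $c \in \natsinf$, and let $\capped{M}$ be $M$ with all multiplicities capped
at $c$. A GNN has \emph{width} $c$ if each of its layers satisfies
$\agg(M) = \agg(\capped{M})$ for all $M$. Capping the multiset in
Definition~\ref{def:cr} gives \emph{graded} color refinement, and with it
\emph{$(c,d)$-classes} and \emph{$(c,d)$-substitutions}. The \emph{graded
reduction} of~\cite[Section~3.4]{bollen} differs from $G/\rho$ only in that the
edge $r' \to r$ has multiplicity
\[ \sum_{u :\, \rho(u) = r'} \min\big(c, G(u \to r)\big). \]

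\begin{theoremrep}
  \label{thm:graded}
  Suppose that all GNNs of $\prob$ have width $c$ and at most $d \in \natsinf$
  layers, and let $\rho$ be a $(c,d)$-substitution. Then
  $\prob \equiv \prob/\rho$, and this remains true when $G/\rho$ is replaced by
  the graded reduction.
\end{theoremrep}
\begin{proof}
  For natural numbers $m_1,\dots,m_n$ we have
  \begin{equation}
    \label{eq:cap}
    \textstyle
    \min\big(c, \sum_t m_t\big) = \min\big(c, \sum_t \min(c,m_t)\big):
  \end{equation}
  if some $m_t \geq c$ then both sides equal $c$, and otherwise the sums agree.
  Hence $\varphi(M)$ and $\varphi(\capped{M})$ agree after capping, for every
  function $\varphi$. Each layer $L$ under consideration therefore satisfies
  \begin{equation}
    \label{eq:width}
    L[y, \varphi(M)] = L[y, \varphi(\capped{M})].
  \end{equation}
  So~\eqref{eq:step} holds for graded colors too, and the proofs of
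  Proposition~\ref{prop:constant} and Theorem~\ref{thm:main} give
  $\prob \equiv \prob/\rho$ without further change.

  Now read~\eqref{eq:width} with $M$ the multiset of incoming neighbors of a
  node and $\varphi$ the current coloring. It shows that the colors computed by
  a layer depend on the edge multiplicities only through their capped values.
  By~\eqref{eq:cap}, these values are the same in $G/\rho$ and in the graded
  reduction.
\end{proof}

\section{Comparison}
\label{sec:comparison}

The proof of Theorem~\ref{thm:main} in~\cite{bollen} has five steps.
\begin{enumerate}
\item[(a)] Nodes of two graphs that have the same $d$-round color receive the
  same output from every GNN with at most $d$ layers.
\item[(b)] For finite $d$, the $d$-round color of $v$ in $G$ equals that of
  $\rho(v)$ in $G/\rho$. This takes four preparatory observations and an
  induction that compares the neighborhoods of $v$ in $G$, of $\rho(v)$ in $G$,
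  and of $\rho(v)$ in $G/\rho$.
\item[(c)] For $d = \infty$, the graphs $G$ and $G/\rho$ have the same stable
  coloring number, so that (b) extends to stable colors.
\item[(d)] Step (a) is extended to stable colors.
\item[(e)] The terms of the loss are regrouped.
\end{enumerate}
We keep (e) and the one-graph case of (a). We also keep one of the observations
in (b), the description of $\inc_{G/\rho}$, which restates the edge
multiplicities and serves as our Definition~\ref{def:reduct}. The rest of (b)
gives way to Proposition~\ref{prop:commute}, which involves no refinement, no
depth and no induction. Steps (c) and (d) are not needed: unbounded depth costs
one sentence in Proposition~\ref{prop:constant}.

The saving comes from what is compared. Step (b) relates two different nodes in
two different graphs. Proposition~\ref{prop:constant} relates two nodes of one
graph, and Proposition~\ref{prop:commute} follows one node from a graph to its
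reduction.

\paragraph{Discussion.}
Avoiding (d) also removes a small flaw. As stated in the corollary
of~\cite[Section~3.1]{bollen}, (d) fails for arbitrary pairs of graphs. A single
node without edges and a single node with a loop, both colored $1$, have stable
coloring number $0$ and the same stable color. Yet summing over incoming
neighbors gives $0$ for the first and $1$ for the second. The original argument
can be repaired by using its finite case at a sufficiently large depth. In our
proof, refinement colors of different graphs are never compared.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Exact compression follows from two facts: the vectors computed by a GNN are
constant on refinement classes, and a layer commutes with any reduction that
preserves its input vectors. Color refinement enters only through the first
fact, so any other criterion that guarantees equal vectors throughout the run
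can take its place. It would be useful to find coarser criteria for specific
architectures, and to measure how much Corollary~\ref{cor:fewer} saves on real
graphs with few training nodes.

\begin{thebibliography}{8}

\bibitem{mfib}
P.~Boldi, O.~M. Velarde, and H.~A. Makse. 2026.
M-Fibration Theory with Applications to Weighted Graphs.
arXiv:2608.25598.

\bibitem{boldivigna}
P.~Boldi and S.~Vigna. 2002.
Fibrations of Graphs.
\emph{Discrete Mathematics} 243, 21--66.

\bibitem{bollen}
J.~Bollen, J.~Steegmans, J.~Van den Bussche, and S.~Vansummeren. 2023.
Learning Graph Neural Networks using Exact Compression.
In \emph{GRADES-NDA}. doi:10.1145/3594778.3594878. arXiv:2304.14793.

\bibitem{fan}
Y.~Fan, H.~Che, and Y.~Wu. 2025.
Inference-friendly Graph Compression for Graph Neural Networks.
\emph{Proceedings of the VLDB Endowment} 18. arXiv:2504.13034.

\bibitem{morris}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and
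M.~Grohe. 2019.
Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks.
In \emph{AAAI}.

\bibitem{sourek}
G.~\v{S}ourek, F.~\v{Z}elezn\'y, and O.~Ku\v{z}elka. 2021.
Lossless Compression of Structured Convolutional Models via Lifting.
In \emph{ICLR}. arXiv:2007.06567.

\bibitem{velarde}
O.~Velarde, L.~C. Parra, P.~Boldi, and H.~A. Makse. 2024.
The Role of Fibration Symmetries in Geometric Deep Learning.
arXiv:2408.15894.

\bibitem{xu}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. 2019.
How Powerful are Graph Neural Networks?
In \emph{ICLR}.

\end{thebibliography}

\end{document}
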